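# Failure Rates of Graph Neural Networks: Exact Exponents via Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that measure the variance of filtered white noise obtain the closed-walk features $\operatorname{diag}(S^k)$, and are strictly more expressive than the Weisfeiler-Lehman (WL) algorithm. Both methods identify almost every graph, so we ask how rarely each one fails. We prove that WL fails on a fraction $\sim\frac{32}{3}N^6\,8^{-N}$ of the graphs with $N$ nodes, and the closed-walk GNN on a fraction $\sim\frac{2416}{5}N^{10}\,32^{-N}$. Nine layers and walks of length five attain this rate. Longer walks and more layers do not even improve the constant. Using the whole covariance matrix gives $\frac{3392}{5}N^{12}\,64^{-N}$. The three rates come from a signed triangle, a signed wheel and a signed octahedron hidden in the graph. Adding Laplacian or random-walk operators leaves the exponents unchanged, whereas node-dependent gains inside the filter give a rate of order $N^{14}\,128^{-N}$.

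## 1 Introduction

A message-passing GNN with constant input cannot separate graphs that the WL algorithm confuses (Xu et al., 2019; Morris et al., 2019). Kanatsoulis and Ribeiro (2022) replace the constant input with white noise and measure the variance of a graph filter at each node. For the adjacency matrix $S$, this produces the equivariant features

$$X=[\operatorname{diag}(S^0),\operatorname{diag}(S^1),\dots,\operatorname{diag}(S^\ell)],\tag{1}$$

which ordinary layers then process. With long enough filters, their architecture separates all graphs with different eigenvalues, and they argue that graphs with equal eigenvalues are rare.

Failures of WL are also rare, so this argument does not measure what has been gained. It also does not say how long the filters should be, or how much is lost by keeping only the diagonal of the covariance. All three questions are instances of one problem.

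**Problem definition:** *What fraction of the graphs on $N$ nodes receive the same representation as some nonisomorphic graph?*

We determine this fraction asymptotically, including the constant. For each architecture considered it has the form $\kappa N^{2r}2^{-rN}$. We call the integer $r$ the *exponent* of the architecture. The contributions are the following.

- **(C1)** WL has exponent 3, and WL together with the eigenvalues has exponent 4.
- **(C2)** The GNN with input (1) has exponent 4 for $\ell=3$ and exponent 5 for every $\ell\ge4$. Its constant stops improving at $\ell=5$.
- **(C3)** Message passing on the full covariance has exponent 6. We describe the typical failing graph in every case.
- **(C4)** Additional degree-based graph operators do not raise these exponents, but a filter with six gated shifts has exponent 7.

**Related work:** The architecture with input (1) is a GNN with rooted homomorphism counts in the sense of Barceló et al. (2021). Rattan and Seppelt (2023), Arvind et al. (2023) and Zhang et al. (2024) order spectral refinements of WL by inclusion and construct separating examples. Fuhlbrück et al. (2024) show that closed walks of length at most four distinguish all nodes of a random graph with probability $1-O(N^{-1/2})$. Xiang (2026) shows that almost all graphs are determined by their generalized spectrum. In the other direction, Haemers and Spence (2004) plant a switching set to show that, for large $N$, at least a $2^{-N}$ fraction of unlabelled graphs have a cospectral mate.

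**Refinement on random graphs:** The closest result is due to Babai and Kučera (1979), who strengthened a theorem of Babai, Erdős and Selkow (1980). They show that three WL rounds distinguish all nodes, except with probability $2^{-cN}$ for some $c>0$. Every model below inherits this bound, and we know of no earlier determination of the true rate for any of them. The graphs that WL identifies were characterized by Arvind et al. (2015) and Kiefer et al. (2015), whose analysis by cells we follow. We also use signed graphs and two-fold lifts (Zaslavsky, 1982; Bilu and Linial, 2006), twisting of matchings (Cai et al., 1992), and the correspondence between two-graphs and even graphs (Seidel, 1976).

## 2 On the failure probability of GNNs

A *round* replaces each node colour $c(v)$ by $\big(c(v),\{\!\{c(u):u\sim v\}\!\}\big)$. The *output* is the multiset of colours after $L$ rounds. This output determines that of any GNN with $L$ one-hop layers, the same input and an invariant readout. GNNs with injective layers and readout attain it on any finite family of graphs (Xu et al., 2019). We consider five models.

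- $\mathsf{WL}$ starts from a constant colouring.
- $\mathsf{Spec}$ returns the output of $\mathsf{WL}$ and the eigenvalues of $S$. It separates the pairs covered by the main guarantees of Kanatsoulis and Ribeiro.
- $\mathsf{Diag}_\ell$, for $3\le\ell\le\infty$, starts from the rows of (1). This is their architecture.
- $\mathsf{Cov}$ starts from a constant colouring and uses the update
$$c(v)\mapsto\Big(c(v),\ \{\!\{\big(((S^k)_{vu})_{k\ge0},\,c(u)\big):u\in V\}\!\}\Big).$$
It sees the full covariance matrix of every filtered white signal. It is the walk refinement of Arvind et al. (2023), whose spectral form is the eigenspace projection test of Zhang et al. (2024) for the adjacency matrix.
- $\mathsf{Gate}$ returns the output of $\mathsf{WL}$ and the numbers $\operatorname{tr}(Y_{c_1}S\cdots Y_{c_k}S)$ for all $k\le6$ and all final colours $c_1,\dots,c_k$. Here $Y_c$ is the diagonal indicator matrix of colour $c$.

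A model *fails* on $\mathcal G$ if some graph not isomorphic to $\mathcal G$ has the same output. Let $F(N)$ be the probability of failure when $\mathcal G$ is uniform among the graphs on $\{1,\dots,N\}$.

**Theorem 2.1.** *For each model in the table and any depth $L\ge r+4$,*

$$F(N)=\big(\kappa+O(1/N)\big)\,N^{2r}\,2^{-rN}.$$

*The estimate is uniform in $L$ and $\ell$, which may depend on $N$.*

| Model | Exponent $r$ | Constant $\kappa$ |
|---|---|---|
| $\mathsf{WL}$ | 3 | $32/3$ |
| $\mathsf{Spec}$ | 4 | $92$ |
| $\mathsf{Diag}_3$ | 4 | $128$ |
| $\mathsf{Diag}_4$ | 5 | $3760$ |
| $\mathsf{Diag}_\ell$, $5\le\ell\le\infty$ | 5 | $2416/5$ |
| $\mathsf{Cov}$ | 6 | $3392/5$ |
| $\mathsf{Gate}$ | 7 | $2^{27}/7$ |

The closed-walk GNN is therefore exponentially more reliable than its eigenvalue guarantee suggests. It also saturates early. The guarantee uses filters whose length grows with $N$, but walks longer than five repair only an $O(1/N)$ share of the remaining failures.

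The next two sections explain the table. All proofs are in the appendices.

## 3 Limitations of message passing on a random graph

A partition of the nodes into *cells* is *equitable* if the number of neighbours that a node has in each cell depends only on its own cell. These numbers and the cell sizes form the *quotient*. WL converges to the coarsest equitable partition, called the *stable partition*. The *excess* of a partition is $N$ minus its number of cells.

**Lemma 3.1.** *For fixed $r$, the partition after three WL rounds has excess greater than $r$ with probability $O(2^{-(r+1/2)N})$.*

Outside this event, WL stabilizes by round $r+3$, since every earlier refinement lowers the excess. For the rest of this section, assume that WL stabilizes on $\mathcal G$ by round $L-1$.

Call $\hat{\mathcal G}$ *aligned* with $\mathcal G$ if it has the same nodes and the stable partition of $\mathcal G$ is equitable in $\hat{\mathcal G}$, with the same quotient. Every graph with the same output as $\mathcal G$ can be relabelled to be aligned (Appendix A).

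Two distinct cells are *linked* if the bipartite graph between them is neither empty nor complete. Links group the cells into *components*. Aligned graphs can differ only inside components. The next lemma shows that cells with more than two nodes cause no failures below the exponent.

**Lemma 3.2.** *Fix a model and its value of $r$ in Theorem 2.1. Suppose the stable partition has excess less than $r$, and $\hat{\mathcal G}$ is aligned and has the same output. Then every component containing a cell of size at least three is the same in both graphs, up to permutations within cells.*

Now suppose that the stable partition consists of singletons and pairs $P_i=\{a_i,b_i\}$. Put

$$q_i=(e_{a_i}-e_{b_i})/\sqrt2,\qquad B_{ij}=q_i^TSq_j .$$

We call $B$ the *pattern* of the graph. For $i\ne j$, the entry $B_{ij}$ is $0$ if the pairs are not linked, and is $\pm1$ according to which perfect matching links them. The entry $d_i=B_{ii}$ is $-1$ if $a_i\sim b_i$ and $0$ otherwise. The *support* of $B$ is the graph of its nonzero off-diagonal entries.

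The *sign* $w(Z)$ of a cycle $Z$ in the support is the product of its entries. A *re-signing* $\hat B$ changes the signs of some off-diagonal entries, symmetrically. It *flips* the cycles whose signs change. It is a *switching* if $\hat B=DBD$ for a diagonal $\pm1$ matrix $D$.

**Lemma 3.3.** *Aligned graphs correspond to re-signings, and those isomorphic to $\mathcal G$ correspond to switchings. An aligned graph has the same output as $\mathcal G$ exactly under the following condition.*

- $\mathsf{WL}$: *always.*
- $\mathsf{Spec}$: *$B$ and $\hat B$ are cospectral.*
- $\mathsf{Diag}_\ell$: *$\operatorname{diag}(B^k)=\operatorname{diag}(\hat B^k)$ for all $k\le\ell$.*
- $\mathsf{Cov}$: *there are signs $\varepsilon_{ij}$ with $(\hat B^k)_{ij}=\varepsilon_{ij}(B^k)_{ij}$ for all $i,j$ and $k\ge0$.*
- $\mathsf{Gate}$: *no cycle of length at most six is flipped.*

A pattern is *ambiguous* for a model if some re-signing that is not a switching satisfies the condition for that model.

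## 4 The blind spots of the diagonal module

One configuration accounts for the exponents 3, 4, 5 and 6.

**Definition 4.1.** A *frame* of $B$ is a partition of its indices into three classes, each of size one or two, such that:

1. $B_{ij}\ne0$ whenever $i$ and $j$ lie in different classes;
2. a triangle with one vertex in each class changes sign when a vertex is replaced by the other member of its class;
3. members of the same class have equal diagonal entries.

For patterns of order 3, 4, 5 and 6, the edges between classes form a triangle, a diamond, a wheel and an octahedron.

**Theorem 4.2.** *Fix a model and its value of $r$. No pattern of order less than $r$ is ambiguous. A pattern of order $r$ is ambiguous if and only if:*

- *it has a frame, for $\mathsf{WL}$, $\mathsf{Spec}$, $\mathsf{Cov}$ and $\mathsf{Diag}_\ell$ with $\ell\ge5$;*
- *its support is an $r$-cycle, for $\mathsf{Diag}_3$ and $\mathsf{Gate}$;*
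- *it has a frame or its support is a 5-cycle, for $\mathsf{Diag}_4$.*

Negating the edges between the classes of a frame has the same effect, up to switching, as exchanging the two members of any one class. A spectral measurement misses this exchange if it names neither member. The trace names no index, a diagonal entry names one, and a covariance entry names two. They are therefore defeated by one, two and three classes of size two, respectively.

For example,

$$B=\begin{pmatrix}0&0&1&-1&1\\0&0&-1&1&1\\1&-1&0&0&1\\-1&1&0&0&1\\1&1&1&1&0\end{pmatrix}$$

has the frame $\{1,2\},\{3,4\},\{5\}$. Since $B^3=4B$, all odd powers have zero diagonal. So $B$ and $-B$ give nonisomorphic graphs with the same closed-walk counts at every node, and with the same colours at every depth.

Condition a random graph on a given partition into pairs and singletons being equitable. The entries of $B$ on and above the diagonal are then independent. An off-diagonal entry is $0$ with probability $\frac12$ and each of $\pm1$ with probability $\frac14$. Each $d_i$ is uniform on $\{0,-1\}$.

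**Proposition 4.3.** *The probability $\pi$ that this random pattern of order $r$ is ambiguous is as follows.*

| $\mathsf{WL}$ | $\mathsf{Spec}$ | $\mathsf{Diag}_3$ | $\mathsf{Diag}_4$ | $\mathsf{Diag}_{\ell\ge5}$ | $\mathsf{Cov}$ | $\mathsf{Gate}$ |
|---|---|---|---|---|---|---|
| $1/8$ | $69/2^{11}$ | $3/64$ | $3525/2^{18}$ | $453/2^{18}$ | $477/2^{26}$ | $360/2^{21}$ |

Appendix F shows that $\kappa=2^{r^2}\pi/r!$. It also describes the typical failure.

**Corollary 4.4.** *Let $L\ge r+4$ and condition on failure. With probability $1-O(1/N)$, the stable partition consists of $N-2r$ singletons and $r$ pairs whose pattern is listed in Theorem 4.2.*

## 5 Designing architectures with larger exponents

A first attempt to exceed exponent 5 is to add other graph operators, such as the Laplacian, the normalized adjacency or the random-walk matrix. Each is a linear combination of *words*, meaning products of $S$ and of diagonal matrices whose entries are functions of the node degree.

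**Proposition 5.1.** *Extend $\mathsf{Spec}$, $\mathsf{Diag}_\infty$ and $\mathsf{Cov}$ to use the traces, diagonals and entries, respectively, of all words. For $L\ge r+4$ there are constants $c,C>0$ such that, for large $N$,*

$$cN^{2r-(r-3)/2}\,2^{-rN}\le F(N)\le CN^{2r}\,2^{-rN}.$$

*In particular, the exponents remain 4, 5 and 6.*

In a typical failure, message passing has already distinguished all the pairs from one another, but the filter does not use that information between its shifts. The model $\mathsf{Gate}$ does. For white noise $x$ of unit variance, let $z=Y_{c_1}S\cdots Y_{c_k}Sx$. Then

$$\operatorname{tr}(Y_{c_1}S\cdots Y_{c_k}S)=\tfrac14\sum_v\big(\operatorname{var}[z_v+x_v]-\operatorname{var}[z_v-x_v]\big).$$

Such coloured traces are closely related to the equitable matrix maps of Rattan and Seppelt (2023). By Theorem 2.1, pooled variances after at most six gated shifts fail exponentially less often than message passing on the full covariances of ordinary filters of every length.

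## 6 Conclusion

Closed-walk features raise the exponent of message passing from 3 to 5, and this gain is complete at walks of length four. The off-diagonal covariance is worth exactly one more unit. These are asymptotic results for uniform random graphs and exact features. They do not address sparse graphs, finite precision or training. The exact exponents of subgraph GNNs and of higher-order WL tests remain to be determined.

## References

- Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. On a hierarchy of spectral invariants for graphs. arXiv:2310.04391, 2023.
- Arvind, V., Köbler, J., Rattan, G., and Verbitsky, O. Graph isomorphism, color refinement, and compactness. arXiv:1502.01255, 2015.
- Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.*, 1980.
- Babai, L. and Kučera, L. Canonical labelling of graphs in linear average time. *FOCS*, 1979.
- Barceló, P., Geerts, F., Reutter, J., and Ryschkov, M. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
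- Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- Cai, J., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Fuhlbrück, F., Köbler, J., Verbitsky, O., and Zhukovskii, M. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690, 2024.
- Haemers, W. and Spence, E. Enumeration of cospectral graphs. *European J. Combin.*, 2004.
- Kanatsoulis, C. and Ribeiro, A. Representation power of graph neural networks: improved expressivity via algebraic analysis. arXiv:2205.09801, 2022.
- Kiefer, S., Schweitzer, P., and Selman, E. Graphs identified by logics with counting. *MFCS*, 2015.
- Morris, C., et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- Rattan, G. and Seppelt, T. Weisfeiler–Leman and graph spectra. *SODA*, 2023.
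- Seidel, J. J. A survey of two-graphs. *Colloquio Internazionale sulle Teorie Combinatorie*, 1976.
- Xiang, Z. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.
- Zaslavsky, T. Signed graphs. *Discrete Appl. Math.*, 1982.
- Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.

## A Preliminaries

**Alignment.** In every model, the colour of a node after $t$ rounds determines its WL colour after $t$ rounds. Suppose WL stabilizes on $\mathcal G$ by round $L-1$ and $\hat{\mathcal G}$ has the same output. Relabel $\hat{\mathcal G}$ so that the round-$L$ WL colours agree node by node. These colours record the number of neighbours in each stable cell, so the graphs are aligned.

Conversely, aligned graphs have the same WL colours at every node and round. If they have the same output, each cell carries the same multiset of model colours in both.

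**Removing the quotient.** Let $Q$ be the orthogonal projector onto vectors that are constant on cells. It commutes with $S$ and with the cell indicators $Y_c$. Each $S^kQ$ is constant on every block of cells and is determined by the quotient. With $R=S(I-Q)$ and $k\ge1$,

$$S^k=S^kQ+R^k,\qquad \operatorname{tr}\prod_t Y_{c_t}S=\operatorname{tr}\prod_t Y_{c_t}SQ+\operatorname{tr}\prod_t Y_{c_t}R.\tag{2}$$

The matrix $R$ is obtained by subtracting from each block of $S$ its mean. Hence it vanishes at singletons and is block diagonal over components. Its block on a component depends only on the subgraph induced there.

For a cell $P_i=\{a_i,b_i\}$, put $s_{a_i}=1$ and $s_{b_i}=-1$. Then $(I-Q)e_u=s_uq_i/\sqrt2$ for $u\in P_i$. So for $u\in P_i$, $v\in P_j$ and $k\ge0$,

$$(S^k)_{uv}=(S^kQ)_{uv}+\tfrac12s_us_v\,q_i^TS^kq_j.\tag{3}$$

In a component made of pairs, the vectors $q_i$ span an invariant subspace, and $q_i^TS^kq_j=(B^k)_{ij}$.

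**Switching.** A re-signing is a switching if and only if it flips no cycle. For the nontrivial direction, switch until the two matrices agree on a spanning forest, and then compare fundamental cycles. The same holds for any real symmetric matrix.

## B Proof of Lemma 3.1

A $\operatorname{Bin}(n,\frac12)$ variable takes each value with probability at most $n^{-1/2}$. Let $H$ be the binary entropy. Fix $0<\epsilon\le1/100$ with $H(3\epsilon)+3\epsilon(r+1)<\frac12$, and let $N$ be large.

**Round one.** Fix $m=\lceil N/20\rceil$ nodes and condition on the edges among them. Their degrees are then independent. The probability that some $m$ nodes share a degree is thus at most

$$2^N\cdot N\cdot(N/2)^{-m/2}=N^{-\Omega(N)}.$$

Otherwise, greedy merging gives six disjoint unions of degree classes $W_1,\dots,W_6$, each of size between $N/10$ and $3N/20$.

**Round two.** Now let $m=\lceil\epsilon N\rceil$. Fix any six disjoint sets $W_j$ of size at least $N/10$, and any $m$ disjoint node pairs $(u_i,v_i)$. Remove these $2m$ nodes from $W_j$ to obtain $W_j'$, which has size at least $N/20$.

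Condition on all edges except those between the $u_i$ and the $W_j'$. The probability that $u_i$ and $v_i$ have equally many neighbours in $W_j$, for all $i$ and $j$, is at most $(N/20)^{-3m}$. A union bound over all choices gives

$$7^NN^{2m}(N/20)^{-3m}=N^{-\Omega(N)}.$$

So we may assume that there are fewer than $m$ disjoint pairs with equal round-two colours. A cell of size $s\ge2$ contains at least $s/3$ disjoint pairs. Hence the set $T$ of nodes that are not singletons after round two has size at most $3\epsilon N$.

**Round three.** Suppose the excess is greater than $r$, and choose a representative of each cell. There are distinct non-representatives $u_1,\dots,u_{r+1}\in T$, with representatives $v_1,\dots,v_{r+1}\in T$. Each $u_i$ has the same neighbours outside $T$ as $v_i$.

For a fixed set $T$ and fixed nodes, this has probability $2^{-(r+1)(N-|T|)}$. There are at most $2^{H(3\epsilon)N}N^{2r+2}$ choices. The choice of $\epsilon$ gives the stated bound. ∎

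## C Proofs of Lemmas 3.2 and 3.3

### C.1 Proof of Lemma 3.2

Counting edges shows that cells of coprime sizes cannot be linked. This leaves the following lists of cell sizes for a component with a cell of size at least three.

| Excess of component | Cell sizes | Models that must determine it |
|---|---|---|
| at most 3 | $(3)$, $(4)$ | all |
| 4 | $(5)$, $(3,3)$, $(4,2)$ | $\mathsf{Diag}_{\ell\ge4}$, $\mathsf{Cov}$, $\mathsf{Gate}$ |
| 5 | $(6)$, $(4,2,2)$ | $\mathsf{Cov}$, $\mathsf{Gate}$ |
| 6 | $(7)$, $(3,3,3)$, $(6,2)$, $(4,4)$, $(4,2,2,2)$ | $\mathsf{Gate}$ |

Note that $\mathsf{Gate}$ counts the closed walks along every sequence of at most six cells.

**Sizes $(3),(4),(5),(3,3)$.** A regular graph on at most five nodes is determined by its order and degree. A 3-cell induces an empty or complete graph, and a link between 3-cells is a perfect matching or its complement. So the quotient determines the component.

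**Sizes $(6),(7)$.** The only nonisomorphic regular graphs of equal order and degree are $C_6$ and $2C_3$, $C_7$ and $C_3\cup C_4$, and their complements. In each case the numbers of triangles differ. By (2), this changes the sum of $(S^3)_{uu}$ over the cell.

**A 4-cell $C$ with pairs.** There are three *splits* of $C$ into two halves. Let $\chi_1,\chi_2,\chi_3$ be the corresponding orthonormal vectors, with entries $\pm\frac12$ on $C$. In the basis formed by the $\chi_\alpha$ and the $q_i$, the matrix $R$ has the following form.

- The block on the $\chi_\alpha$ is diagonal, with entries $\lambda_\alpha$. It is scalar if $C$ induces an empty or complete graph. Otherwise $C$ induces a perfect matching or its complement. This defines an *inner split* $\alpha_0$, and $\lambda_{\alpha_0}$ differs from the other two entries, which are equal.
- A pair $P_i$ linked to $C$ defines a split $\alpha_i$. Its vector $q_i$ is joined to $\chi_{\alpha_i}$ with weight $\pm\sqrt2$, and to no other $\chi_\alpha$.
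- The block on the $q_i$ has entries $B_{ij}=q_i^TSq_j$.

Permutations within cells permute the splits arbitrarily, negate any two of the $\chi_\alpha$, and negate any $q_i$. Conjugation by $-I$ does nothing, so every switching is realized. It is therefore enough to determine which of the splits $\alpha_0,\alpha_1,\dots$ coincide, and the signs of the cycles of this weighted graph.

For $(4,2)$, equation (3) shows that $\operatorname{diag}(S^3)$ gives $q_1^TR^3q_1$. This equals $2\lambda_{\alpha_1}$ plus terms fixed by the quotient. It decides whether $\alpha_1=\alpha_0$.

For $(4,2,2)$, equation (3) shows that $\mathsf{Cov}$ gives the sequence $(q_1^TR^kq_2)_{k\ge1}$ up to one common sign. The number

$$q_1^TR^2q_2-B_{12}(d_1+d_2)$$

is $\pm2$ if both pairs define the same split, and $0$ otherwise. Its product with $B_{12}$ is the weight of the only possible cycle, a triangle. Next, $q_i^TR^3q_i$ equals $2\lambda_{\alpha_i}$ plus twice that weight plus fixed terms. It decides whether $\alpha_i=\alpha_0$.

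For $\mathsf{Gate}$, equation (2) gives the traces of products of blocks of $R$. The cell sequence $(P_i,C,P_j,C)$ decides whether $\alpha_i=\alpha_j$, and $(P_i,C,C)$ gives $2\lambda_{\alpha_i}$. The weight of each cycle is the trace along its sequence of cells, because each $q_i$ is joined to at most one $\chi_\alpha$. There are at most six basis vectors, so no cycle is too long.

**Sizes $(3,3,3)$.** With two links, the quotient determines the component. With three, follow the associated matchings around the cells to obtain a permutation of three points. Its conjugacy class determines the component, and is given by its number $f$ of fixed points. The number of triangles meeting all three cells is a known constant plus or minus $f$, with known sign.

**Sizes $(6,2)$.** Triangles inside the 6-cell determine its induced graph, as above. Up to complementation, this graph is empty, a perfect matching, $2C_3$ or $C_6$. In each of these, the number of edges in a 3-subset determines that subset up to automorphism. The pair divides the cell into two 3-subsets, which contain equally many edges by regularity. Triangles with two nodes in the cell and one in the pair give this number.

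**Sizes $(4,4)$.** Call the cells $C$ and $C'$. If the link is a perfect matching or its complement, identify the cells along the matching. It remains to decide whether their inner splits, when both exist, coincide. The sequence $(C,C,C',C')$ decides this.

Otherwise the link is $2C_4$ or $C_8$, and the sequence $(C,C',C,C')$ decides which. The link distinguishes one split in each cell, given by its connected pieces or its antipodal pairs. Its automorphisms can exchange the other two splits of either cell while fixing the splits of the other cell. For $C_8$ on $\mathbb Z_8$, use $x\mapsto-x$ and $x\mapsto2-x$.

It remains to decide whether each inner split is the distinguished one. Two nodes of $C$ have a different number of common neighbours in $C'$ according to whether they form a half of the distinguished split. So the sequences $(C,C,C')$ and $(C',C',C)$ decide this. ∎

### C.2 Proof of Lemma 3.3

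The quotient fixes every edge except the choice of matching in each link. This gives the correspondence with re-signings. An isomorphism between aligned graphs preserves WL colours, so it can only exchange the two nodes of some pairs. Such exchanges are exactly the switchings.

The claim for $\mathsf{WL}$ follows from alignment, and the claim for $\mathsf{Spec}$ from (2).

By (3), both nodes of $P_i$ have $k$-th feature $(S^kQ)_{uu}+\frac12(B^k)_{ii}$. Also by (3), the two sequences that a node of $P_i$ sees towards $P_j$ equal a sequence fixed by the quotient, plus or minus $\frac12((B^k)_{ij})_k$. The last round of $\mathsf{Cov}$ can attribute these sequences to $P_j$, since the colours of round $L-1$ determine the cells. This proves necessity for $\mathsf{Diag}_\ell$ and $\mathsf{Cov}$. Conversely, under the stated conditions, induction on the round shows that colours are constant on cells and equal in the two graphs.

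For $\mathsf{Gate}$, the last trace in (2) is zero or the weight of a closed walk in $B$, where stationary steps are allowed. Every cycle of length at most six occurs as such a walk. A closed walk changes weight only if it contains a flipped cycle, because the edges it uses an odd number of times decompose into cycles. ∎

For $\mathsf{Diag}_\ell$, $\mathsf{Cov}$ and $\mathsf{Gate}$, the necessity argument applies to each component made of pairs, even when other components contain larger cells.

## D Proof of Theorem 4.2

It suffices to treat order $r$. Padding a smaller ambiguous pattern with zeros would give an ambiguous pattern of order $r$ with an isolated vertex, and none of the listed patterns has one.

### D.1 The listed patterns are ambiguous

If the support is an $r$-cycle, negate one edge. No closed walk of length less than $r$ changes weight.

Given a frame, let $\hat B$ negate all entries between different classes. This flips the triangles that meet all three classes, so it is not a switching.

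Let $A=\{i,i'\}$ be a class, and put $\sigma_k=B_{ik}B_{i'k}$ for $k\notin A$. Condition 2 says that $\sigma_k\sigma_l=-1$ whenever $k$ and $l$ lie in different remaining classes. Thus

$$\sigma=+1\text{ on one remaining class }A',\qquad \sigma=-1\text{ on the other class }A''.\tag{4}$$

By (4) and condition 3, the transposition $\Pi$ of $i$ and $i'$ negates exactly the entries between $A$ and $A''$. If $D$ negates the indices in $A'$, it follows that

$$\hat B=D\Pi B\Pi D.\tag{5}$$

Hence $B$ and $\hat B$ are cospectral, and $(\hat B^k)_{uv}=D_{uu}D_{vv}(B^k)_{uv}$ for $u,v\notin A$. For $r=5$, every index avoids some class of size two. For $r=6$, every two indices do. The conditions of Lemma 3.3 follow.

### D.2 Shortest flipped cycles

For the converse, let $\hat B$ witness ambiguity. Put $\delta(Z)=w(Z)$ if $Z$ is a flipped cycle, and $\delta(Z)=0$ otherwise. Let $g$ be the least length of a flipped cycle. Flipped $g$-cycles are induced, since a chord would give a shorter flipped cycle. Moreover,

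$$(B^g-\hat B^g)_{vv}=4\sum_{Z\ni v,\ |Z|=g}\delta(Z).$$

These sums cannot all vanish when $r\le g+1$. For $r=g$ there is only one such cycle. For $r=g+1$, each $g$-subset carries at most one, and the coefficient matrix $\mathbf 1\mathbf 1^T-I$ is invertible.

If $g=r$, the support is an $r$-cycle. This settles $\mathsf{WL}$, $\mathsf{Diag}_3$ and $\mathsf{Gate}$, and the case $g=5$ of $\mathsf{Diag}_4$. The remaining cases are $g=3$ for $\mathsf{Diag}_{\ell\ge4}$, and $g\le4$ for $\mathsf{Spec}$ and $\mathsf{Cov}$.

### D.3 Order four

Suppose $B$ and a re-signing $\hat B$ have order four and are cospectral. Let $t_v$ be the sign of the triangle omitting $v$, or zero if it is absent. Let $\delta_v$ be the value of $\delta$ on that triangle. Up to terms that do not depend on signs, $\det(xI-B)$ equals

$$-2\sum_vt_v(x-d_v)-2\sum_{|Z|=4}w(Z).$$

So $t=\sum_v t_v$ is the same for both matrices. If the support is a 4-cycle, that cycle is not flipped. Otherwise the sum over 4-cycles is $(t^2-2)/2$ for a diamond, $(t^2-4)/4$ for $K_4$, and zero for all other supports. In every case,

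$$\sum_v\delta_v=0,\qquad\sum_v\delta_vd_v=0,\qquad\text{and no induced 4-cycle is flipped.}\tag{6}$$

For $\mathsf{Spec}$ this gives $g=3$. Since $d_v\in\{0,-1\}$, the sum of $\delta_v$ vanishes on each level set of $d$. So there are $v,v'$ with $d_v=d_{v'}$ and $t_v=-t_{v'}\ne0$. They form the class of size two in a frame.

To pass to higher orders, use Jacobi's identity:

$$\det(xI-B_{J^c,J^c})=\det(xI-B)\,\det\big((xI-B)^{-1}\big)_{J,J}.$$

For $r=5$ and $|J|=1$, expansion in $1/x$ and Newton's identities show that $\operatorname{diag}(B^k)$, $k\le4$, determines the left side. For $r=6$ and $|J|=2$, the off-diagonal resolvent entry appears only through its square, so the condition for $\mathsf{Cov}$ preserves the left side. In both cases, **(6) holds on every set of four indices**. In particular, $g=3$ for $\mathsf{Cov}$ as well.

### D.4 Order five

Consider a nonzero symmetric $5\times5$ matrix $\tau$ with entries in $\{0,\pm1\}$, zero diagonal and $\tau\mathbf 1=0$. Its support has even degrees and an even number of edges. The nonempty graphs on five vertices with all degrees even are $C_3$, $C_4$, $C_5$, two triangles sharing a vertex, the complement of $C_3$, and $K_5$. So, up to relabelling, $\tau$ has one of three forms.

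- **(I)** $\tau_{12}=\tau_{34}=1$ and $\tau_{23}=\tau_{14}=-1$, with zeros elsewhere.
- **(II)** $\tau_{15}=\tau_{25}=\tau_{34}=1$ and $\tau_{35}=\tau_{45}=\tau_{12}=-1$, with zeros elsewhere.
- **(III)** The *pentagon matrix*, with $\tau_{ij}=1$ for $i-j\equiv\pm1\pmod 5$ and all other off-diagonal entries $-1$.

In case (I), $\tau d=0$ means $d_1=d_3$ and $d_2=d_4$. In the other two cases it means that $d$ is constant. For (II) use the first four rows, and for (III) use $\tau^2=5I-\mathbf 1\mathbf 1^T$.

For $\mathsf{Diag}_{\ell\ge4}$, let $\tau_{uv}$ be the value of $\delta$ on the triangle complementary to $\{u,v\}$. Then $\tau\neq0$, and (6) gives $\tau\mathbf 1=\tau d=0$.

In case (I), the classes $\{1,3\},\{2,4\},\{5\}$ form a frame. In case (III), the classes $\{1,4\},\{2,3\},\{5\}$ do.

In case (II), the flipped triangles cover all edges, so we may switch to $B_{i5}=1$ for $i\le4$. Their signs give $B_{12}=1$, $B_{34}=-1$ and

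$$B_{23}B_{24}=B_{13}B_{14}=B_{14}B_{24}=B_{13}B_{23}=-1.\tag{7}$$

So $\{1,2\},\{3,4\},\{5\}$ is a frame.

### D.5 Order six

For a triple $T$, put $\theta(T)=\delta(T^c)$. Applying (6) to the complement of a pair $\{x,y\}$ gives

$$\sum_{z\ne x,y}\theta(xyz)=0,\qquad\sum_{z\ne x,y}\theta(xyz)\,d_z=0.\tag{8}$$

Fix $T$, and let $n_j$ be the sum of $\theta$ over the triples that meet $T$ in $j$ points. Sum the first equation over the pairs inside $T$, across $T$, and outside $T$. This yields

$$3n_3+n_2=0,\qquad 2n_2+2n_1=0,\qquad n_1+3n_0=0.$$

Hence $n_0=-n_3$, that is, $\delta(T^c)=-\delta(T)$. So $\delta$ itself satisfies (8).

Now put $\tau_{yz}=\delta(6yz)$ for $y,z\le5$. This matrix is nonzero, and it annihilates $\mathbf 1$ and $(d_1,\dots,d_5)$.

In case (I), the flipped triangles are the eight faces of the octahedron with classes $\{1,3\},\{2,4\},\{5,6\}$, and their signs alternate. We have $d_1=d_3$ and $d_2=d_4$. Equation (8) for the pair $\{1,2\}$ gives $d_5=d_6$. This is a frame.

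In cases (II) and (III), $d_1=\dots=d_5$. Equation (8) for a pair with $\tau_{xy}\ne0$ shows that $d_6$ has the same value. Since $\tau$ has no zero row, we may switch to $B_{i6}=1$ for all $i\le5$. Then $B_{yz}=\tau_{yz}$ wherever $\tau_{yz}\ne0$.

In case (II), the relation $\delta(T^c)=-\delta(T)$ again gives (7). So in both cases the off-diagonal part of $B$ on $\{1,\dots,5\}$ has full support and zero row sums. After relabelling, it is the pentagon matrix.

The triangles $612,613,642,643$ now have signs $+,-,-,+$. The triangles $512,513,542,543$ have the opposite signs. Therefore $\{1,4\},\{2,3\},\{5,6\}$ is a frame. ∎

## E Proof of Proposition 4.3

The support is an $r$-cycle with probability $\frac{(r-1)!}{2}2^{-\binom r2}$. For $r=4,5,7$ this is $3/64$, $12/2^{10}$ and $360/2^{21}$. These supports have no frame.

**Expected number of frames.** For $r=3,4,5,6$ there are $1,6,15,15$ candidate partitions, with $e=3,5,8,12$ edges between classes.

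Condition 2 allows two assignments of signs to the triangles that meet all three classes. Both are realizable. For the octahedron, take the blocks between the classes to be

$$O_{12}=O_{23}=O_{31}=\mathbf 1\eta^T,\qquad\eta=(1,-1)^T,\tag{9}$$

or their negatives. The smaller cases are submatrices of this one.

These triangles generate the cycle space, so exactly $2\cdot2^{r-1}$ signings satisfy condition 2. A candidate is thus a frame with probability $2^r\cdot4^{-e}\cdot2^{-(r-3)}=8\cdot4^{-e}$. The expected numbers of frames are

$$1/8,\qquad 96/2^{11},\qquad 480/2^{18},\qquad 480/2^{26}.\tag{10}$$

**Patterns with several frames.** Call a partition that satisfies conditions 1 and 2 a *sign frame*. By (4), any one class of size two determines it. Two nonadjacent indices must form a class, so several sign frames can occur only when the support is complete.

Each switching class with complete support has probability $2^{r-1}4^{-\binom r2}$. For each class, we subtract from (10) the expected number of frames minus the probability of having at least one, taken over $d$.

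*Order four.* Six classes have two positive and two negative triangles, and the other two classes have no sign frame. Each of the six has four sign frames. The expected number of frames is $2$, and at least one exists with probability $7/8$. The correction is $6\cdot\frac98\cdot2^{-9}=27/2^{11}$.

*Order five.* Give each pair of indices the sign of the complementary triangle. The negative pairs form a graph with even degrees, and this matches the 64 switching classes with the 64 such graphs. Sign frames correspond to 4-cycles of pairs with alternating signs. The classes of size two are the diagonals of the 4-cycle.

- The empty graph, the triangles and their complements give no sign frame.
- The 15 four-cycles and their 15 complements give two sign frames, on the same four indices. The expectation is $1/2$ and the probability is $3/8$.
- The 12 pentagons give five sign frames, one for each reflection. The expectation is $5/4$. The probability is $1$, since every 2-colouring of a pentagon is fixed by a reflection.

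The correction is $\big(30\cdot\frac18+12\cdot\frac14\big)2^{-16}=27/2^{18}$.

*Order six.* Let $K$ be the off-diagonal part of $B$. Put one sign frame in the form (9), and let $\beta_1,\beta_2,\beta_3$ be the signs of the edges inside its classes. The diagonal blocks of $K^2$ are $5I$. Its $(1,2)$ block is $(\beta_1-\beta_2)\mathbf 1\eta^T$, and the other blocks follow cyclically. In particular, $(K^2)_{ij}=0$ for every class $\{i,j\}$ of any sign frame.

A second sign frame shares no class with the first, so it has a class joining each two classes of the first. This forces $\beta_1=\beta_2=\beta_3$, and hence $K^2=5I$. After switching to $K_{i6}=1$ for $i\le5$, the remaining block has zero row sums. It is therefore one of the 12 labelled pentagon matrices.

Each of these has the five sign frames $\{i,6\},\{i-1,i+1\},\{i-2,i+2\}$, with indices modulo 5. They use all 15 pairs, so there are no others. One of them is a frame exactly when $d$ has an even number of nonzero entries. The expectation is $5/8$ and the probability is $1/2$. The correction is $12\cdot\frac18\cdot2^{-25}=3/2^{26}$.

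Subtracting the corrections from (10) gives $69/2^{11}$, $453/2^{18}$ and $477/2^{26}$. For $\mathsf{Diag}_4$, adding $12/2^{10}$ to $453/2^{18}$ gives $3525/2^{18}$. ∎

## F Proofs of Theorem 2.1, Corollary 4.4 and Proposition 5.1

Fix a model and its value of $r$. Let $E$ be the exceptional event of Lemma 3.1. Outside $E$, WL stabilizes by round $r+3\le L-1$, and the stable partition has excess at most $r$.

**Excess below $r$.** Let $\hat{\mathcal G}$ be aligned with $\mathcal G$ and have the same output. Lemma 3.2 handles the components with larger cells. Lemma 3.3, the remark after its proof, and Theorem 4.2 handle the components made of pairs. For $\mathsf{WL}$ and $\mathsf{Spec}$, a partition that has a larger cell contains at most one pair, which the quotient determines. The isomorphisms of the components preserve cells, so they combine into an isomorphism of the graphs. There is no failure.

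**Excess $r$, with a larger cell.** Such a partition has $m\le2r-1$ nodes outside its singletons, so there are $O(N^{2r-1})$ choices. Each singleton must be adjacent to all or none of every other cell. This has probability $2^{-r(N-m)}$. The total contribution is $O(N^{2r-1}2^{-rN})$.

**Exactly $r$ pairs.** There are $N!/\big((N-2r)!\,2^r\,r!\big)$ such partitions. Each is equitable with probability

$$2^{-r(N-2r)}\,4^{-\binom r2}=2^{-rN+r^2+r}.$$

Outside $E$, an equitable partition of excess $r$ is the stable partition, since a strictly coarser one would have larger excess. By Lemma 3.3, the model then fails exactly when the pattern is ambiguous. Ignoring $E$ in the sum over partitions changes it by $O(N^{2r}\Pr[E])$.

Adding the three cases gives

$$F(N)=\frac{2^{r^2}\pi}{r!}\,N^{2r}2^{-rN}+O\big(N^{2r-1}2^{-rN}\big).$$

Proposition 4.3 now gives the constants of Theorem 2.1. Only the last case contributes to the main term, which proves Corollary 4.4. ∎

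**Proof of Proposition 5.1.** The upper bound holds because each extended model refines the original one.

For the lower bound, take $r$ equitable pairs whose pattern has a frame. Require also that any two pairs in the same class have the same node degree in $\mathcal G$. Given the edges among the $2r$ nodes, the degrees of the pairs are independent $\operatorname{Bin}(N-2r,\frac12)$ variables plus bounded offsets. The $r-3$ equalities involve disjoint variables, so they hold with probability $\Omega(N^{-(r-3)/2})$.

A diagonal function of the degree commutes with $Q$ and is the same in aligned graphs. On the span of the $q_i$, it acts by a diagonal matrix that commutes with $D$ and $\Pi$ in (5). Hence (3) and (5) extend to all words, and the re-signing of Appendix D.1 leaves the extended output unchanged. Counting partitions as above gives the lower bound. ∎
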